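# The Cauchy Limit of an Explosive Autoregression without Gaussianity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scaled least-squares estimator of an explosive root has a Cauchy limit when the innovations are Gaussian, whether iid (White, 1958) or ARMA (Blumensaat, 2026). We ask whether Gaussianity is necessary, and give three answers. First, it is not: for every explosive root there are non-Gaussian iid innovations, with a smooth density and any prescribed finite number of moments, whose limit is exactly Cauchy. Second, this is sharp: given a bounded density and moments of all orders, a Cauchy limit at a single root forces Gaussianity. Third, among all shocks with finite variance, only centered Gaussian ones give a limit law that does not depend on the ARMA coefficients.

## 1 Introduction

We provide three results on the converse of the Cauchy limit theorem for an explosive autoregression. We first show that the converse fails at every fixed root. At the root $5$, it even fails for an explicit rational innovation density. Second, we show that the converse holds at every fixed root under mild regularity once all moments are finite. Finally, we show that it holds with no condition beyond a finite variance if the limit is required to be Cauchy for all roots, or to be the same for all ARMA filters.

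White (1958) derived the Cauchy limit under iid Gaussian innovations. Anderson (1959) showed that for general iid innovations the limit is a ratio $y/z$ of independent backward and forward averages, whose law depends on that of the innovations. Blumensaat (2026) extends this representation to dependent innovations. His Proposition 3.1 shows that with Gaussian shocks the limit remains Cauchy for every stable and invertible ARMA filter, even though the limit of the t-statistic changes. This invariance raises the question of how much is due to Gaussianity.

Cauchy limits for non-Gaussian innovations are known when the root drifts to unity, so that a central limit theorem makes $y$ and $z$ Gaussian; see Phillips and Magdalinos (2007). Magdalinos and Petrova (2024) give sufficient conditions along general drifting sequences of roots and innovations. For a fixed root and a fixed iid law, we know of no earlier non-Gaussian example and no earlier proof of a converse.

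Outside autoregressions, Laha (1958) and Steck (1958) found non-Gaussian iid pairs with a Cauchy ratio. Laha (1959a,b) and Kotlarski (1960) studied such pairs systematically, and Laha (1959a) gives an example with all moments. We borrow two ideas from this literature: changing the phase of the Gaussian Mellin transform, and proving uniqueness through entire functions. Those results do not decide our question, since the law of $y$ must also be *$\beta$-decomposable* in the sense of Loève (1945). That is, with $\beta$ the inverse root, its characteristic function must make $\phi_y(t)/\phi_y(\beta t)$ positive definite. Meeting this constraint is the main difficulty in our construction, and exploiting it gives our converses.

Section 2 treats iid innovations. Section 3 draws the implications for dependent innovations. All proofs are in the appendix.

## 2 Results

### 2.1 Definitions

We consider
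$$x_t=\rho x_{t-1}+\epsilon_t,\qquad x_0=0,\qquad |\rho|>1,$$
and write $\beta:=\rho^{-1}$ and $\hat\rho:=\sum_{t=1}^Tx_tx_{t-1}/\sum_{t=1}^Tx_{t-1}^2$. The characteristic function of a variable $X$ is denoted $\phi_X$.

**Assumption 1.** *The innovations are $\epsilon_t=\psi(L)\zeta_t$, where $L$ is the lag operator. The shocks $(\zeta_t)_{t\in\mathbb Z}$ are iid copies of $\zeta$, with $0<\operatorname{var}\zeta<\infty$. The filter $\psi$ is a real rational function with $\psi(0)=1$ and neither zeros nor poles in the closed unit disc.*

The iid case is $\psi=1$. Let $y$ and $z$ be independent, with
$$y\overset D=\sum_{j\ge0}\beta^j\epsilon_{-j},\qquad z\overset D=\sum_{j\ge1}\beta^{j-1}\epsilon_j .$$
The following is a special case of Theorem 2.2 of Blumensaat (2026).

**Lemma 2.1.** *Under Assumption 1, $z$ has no atoms and*
$$\frac{\rho^T}{\rho^2-1}(\hat\rho-\rho)\overset D\to\frac yz .$$

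We say that *the limit is Cauchy* if $y/z$ has density $1/\{\pi(1+x^2)\}$. This holds for centered Gaussian shocks, since $y$ and $z$ have equal variances.

### 2.2 Non-Gaussian Innovations with a Cauchy Limit

We begin with a case that can be checked by hand.

**Example 2.1.** Let $\rho=\pm5$, and let the innovations be iid with density
$$f(x)=\frac{2\,(31x^6+125x^4+664x^2+1280)}{\pi\,(x^2+4)(x^4+6x^2+25)(x^4+64)} .$$
Their variance is finite. From the decomposition
$$\pi f(x)=\frac{4(x^2+8)}{x^4+64}+\frac{2(5-x^2)}{x^4+6x^2+25}-\frac{2}{x^2+4}$$
one finds $\phi_\epsilon(t)=e^{-2|t|}(2\cos2t+2\sin|t|-1)$.

Let $\Phi(t):=e^{-|t|}(\cos t+\sin|t|)$. The product formulas for sine and cosine give $\Phi(5t/2)=\phi_\epsilon(t)\Phi(t/2)$, so $\phi_y(t)=\phi_z(t)=\Phi(5t/2)$. Now $\Phi$ belongs to the density $4/\{\pi(4+x^4)\}$, which up to scale is the example of Laha (1958). Its absolute moment of order $s$ is $2^{(s-1)/2}/\sin\{\pi(1+s)/4\}$. Hence $\mathbb E|y/z|^s=1/\cos(\pi s/2)$ for $|\operatorname{Re}s|<1$. As $y/z$ is symmetric, the limit is Cauchy.

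The example depends on a coincidence: multiplication by $5$ maps the zeros of $\Phi$ into themselves. Our main result covers every root.

**Theorem 2.1.** *Let $|\rho|>1$ and $2\le m<\infty$. There exist a number $a\in(m,\infty)$ and a symmetric, strictly positive, bounded, real-analytic density $f$ such that, for iid innovations with density $f$:*

1. *the limit is Cauchy;*
2. *for $p>0$, $\mathbb E|\epsilon_t|^p<\infty$ if and only if $p<a$.*

*Moreover, $f$ can be taken arbitrarily close in $L^1$ to the $N(0,1-\beta^2)$ density.*

The construction prescribes
$$\mathbb E|y|^{2s}=\frac{2^s\,\Gamma(s+\frac12)}{\sqrt\pi}\prod_{k\ge0}\frac{b_k+s}{b_k-s},\qquad b_k\approx b\rho^{2k},$$
with $b$ large. The product has modulus one on the imaginary axis, so $y/z$ stays Cauchy. Each factor creates one positive zero of $\phi_y$. We tune the $b_k$ so that these zeros form an exact geometric progression, which removes the real poles of $\phi_y(t)/\phi_y(\beta t)$. We then prove that this quotient is positive definite.

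**Remark 2.1.** For these innovations, the usual interval $\hat\rho\pm c\,(\hat\rho^2-1)|\hat\rho|^{-T}$, with $c$ a Cauchy quantile, has exact asymptotic coverage. The t-statistic, however, converges to a multiple of $y$, which is not Gaussian. The two classical limit laws therefore need not hold together.

### 2.3 Conditions that Force Gaussianity

The power tails in Theorem 2.1 are not an artifact of the construction.

**Theorem 2.2.** *Let Assumption 1 hold with $\psi=1$, and fix $|\rho|>1$. Suppose one of the following holds:*

- *(a) $\zeta$ has a bounded density and moments of all orders;*
- *(b) $\mathbb P(\zeta=0)=0$, and $\mathbb E|\zeta|^k\le e^{Ck^2}$ for some $C$ and all $k\in\mathbb N$;*
- *(c) $\phi_\zeta$ has no real zero.*

*Then the limit is Cauchy if and only if $\zeta$ is centered Gaussian.*

**Remark 2.2.** Condition (b) allows discrete laws and lognormal tails. Condition (c) covers all infinitely divisible laws, such as Student's t. By Theorem 2.1, no finite number of moments suffices in (a) or (b). Condition (c) is also sharp, as the characteristic function constructed for Theorem 2.1 has exactly one positive zero.

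The density in Theorem 2.1 depends on $\rho$. The next result shows that it must.

**Theorem 2.3.** *Let Assumption 1 hold with $\psi=1$, and suppose $\zeta$ is not centered Gaussian. Then there is a $\rho_0>1$ such that the limit is not Cauchy for any $1<|\rho|<\rho_0$.*

**Remark 2.3.** For centered shocks, the law of $y/z$ tends to the Cauchy law as $|\rho|\downarrow1$. The theorem says that for non-Gaussian shocks the two laws are eventually distinct.

## 3 Implications

We now return to dependent innovations. We give two converses to Proposition 3.1 of Blumensaat (2026), and then show that linearity of the dependence matters.

### 3.1 Results for ARMA Innovations

Under serial correlation, $y$ and $z$ generally have different laws. Still, one root and one filter can suffice.

**Theorem 3.1.** *Let Assumption 1 hold, and fix $|\rho|>1$ such that $\psi(w)/(1-\beta w)$ is not a polynomial. Suppose $\zeta$ has moments of all orders and $\phi_\zeta(t)=O(|t|^{-\delta})$ for some $\delta>0$. Then the limit is Cauchy if and only if $\zeta$ is centered Gaussian.*

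**Remark 3.1.** The condition on $\psi$ only excludes pure moving averages with $\psi(\rho)=0$. The decay condition holds for every density of bounded variation.

The second converse requires no regularity, and does not presuppose the form of the limit.

**Theorem 3.2.** *Fix $|\rho|>1$ and a shock law with $0<\operatorname{var}\zeta<\infty$. The law of $y/z$ is the same for all filters in Assumption 1 if and only if $\zeta$ is centered Gaussian.*

### 3.2 Nonlinear Dependence

Theorems 2.2 and 2.3 do not extend to general $\alpha$-mixing innovations. The example uses a device from the study of projections of measures; see Bélisle, Massé and Ransford (1997).

**Example 3.1.** Let $g$ be the $N(0,I_3)$ density and let $\chi\ne0$ be smooth with compact support in $\mathbb R^3$. For small $\delta>0$,
$$\tilde g:=g+\delta\,\partial_1\partial_2\partial_3(\partial_1\partial_3-\partial_2^2)\chi$$
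is a density different from $g$. The two characteristic functions agree wherever $t_1t_2t_3(t_1t_3-t_2^2)=0$.

Toss a fair coin at each date. Occurrences of the pattern heads, tails, tails cannot overlap. On each occurrence, independently draw the three innovations from $\tilde g$, and let all other innovations be independent $N(0,1)$. The process is stationary and finitely dependent, with $N(0,1)$ marginals. It is not Gaussian, since three consecutive terms are uncorrelated and have density $(\tilde g+7g)/8$.

In a sum of consecutive innovations with geometric weights, the weights on any triple either contain a zero or satisfy $t_1t_3=t_2^2$. Such sums therefore have the same law as under iid $N(0,1)$ innovations. By Theorems 2.2 and 2.3 of Blumensaat (2026), the limit is Cauchy at every root.

## 4 Conclusion

We showed that at no explosive root does the Cauchy limit characterize Gaussian iid innovations, however many moments are assumed, as long as their number is finite. For bounded densities it does so once all moments exist. Requiring the Cauchy limit at all roots, or a common limit for all ARMA filters, characterizes Gaussianity under a finite variance alone. We have not determined whether one non-Gaussian iid law can serve two values of $|\rho|$, whether Theorem 2.1 extends to filters $\psi\ne1$, or whether a light-tailed example with an atom at zero exists.

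## A Proofs

Throughout, $c$ and $C$ denote positive constants whose values may change.

### A.1 Preliminary Results

For a random variable $X$, define
$$M_X(s):=\mathbb E|X|^s,\quad N_X(s):=\int_0^\infty\operatorname{Re}\phi_X(t)\,t^{s-1}dt,\quad N_X^*(\sigma):=\int_0^\infty|\phi_X(t)|\,t^{\sigma-1}dt .$$
For a standard Gaussian, $M_X$ equals $G(s):=2^{s/2}\Gamma(\frac{1+s}2)/\sqrt\pi$. Note that $G(s)G(-s)=1/\cos(\pi s/2)$.

In the iid case we use two elementary facts. First, $\phi_y(t)=\phi_\zeta(t)\phi_y(\beta t)$, so $\zeta$ is centered Gaussian whenever $y$ is. Second, $y$ and $\zeta$ have finite absolute moments of the same positive orders. This follows from Minkowski's inequality and because $\zeta$ is an independent summand of $y$.

**Lemma A.1.** *Let $Y,Z$ be independent, with $Y/Z$ standard Cauchy.*

*(i) $M_Y(s)M_Z(-s)=G(s)G(-s)$ for $|\operatorname{Re}s|<1$, and at least one of $Y,Z$ is symmetric.*

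*(ii) $M_Y(s)N_Z(s)=\Gamma(s)$ whenever $\sigma=\operatorname{Re}s>0$ and both $M_Y(\sigma)$ and $N_Z^*(\sigma)$ are finite. If $\phi_Z\ge0$, both are finite for every $\sigma>0$.*

*As $Z/Y$ is also Cauchy, the roles of $Y$ and $Z$ may be exchanged.*

**Proof.** The identity in (i) follows from independence. Symmetry of the ratio gives
$$\mathbb E[\operatorname{sign}(Y)|Y|^s]\;\mathbb E[\operatorname{sign}(Z)|Z|^{-s}]=0 .$$
Both factors are analytic in the strip, so one vanishes identically. By Fourier uniqueness on the imaginary axis, the corresponding variable is symmetric.

For (ii), the characteristic function of $Z/Y$ gives $\mathbb E\operatorname{Re}\phi_Z(t/|Y|)=e^{-t}$ for $t>0$. Multiply by $t^{s-1}$ and integrate, using Fubini's theorem, or Tonelli's when $\phi_Z\ge0$. ∎

**Lemma A.2.** *In the setting of Lemma A.1, let $M_X(\sigma)$ and $N_X^*(\sigma)$ be finite for all $\sigma>0$ and $X\in\{Y,Z\}$. Suppose that either both $N_X^*(\sigma)$, or both $M_X(\sigma)$, are at most $e^{C\sigma^2}$ for $\sigma\ge\frac12$. Then one of $Y,Z$ is centered Gaussian.*

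**Proof.** By Lemma A.1, $M_Y$ and $M_Z$ are analytic and zero-free on $\operatorname{Re}s>-1$. Define $F(s):=M_Y(s)/G(s)$ for $\operatorname{Re}s>-1$, and $F(s):=G(-s)/M_Z(-s)$ for $\operatorname{Re}s<1$. The definitions agree on the overlap. Hence $F=e^g$, where $g$ is entire and real on $\mathbb R$, with $g(0)=0$. Put $h:=\operatorname{Re}g$.

On $|\operatorname{Re}s|\le\frac12$, the functions $M_Y$ and $M_Z$ are bounded, and $|G(s)|\ge ce^{-|s|}$ by Stirling's formula. Thus
$$|h(s)|\le C(1+|s|),\qquad|\operatorname{Re}s|\le\tfrac12. \tag{A.1}$$
For $\operatorname{Re}s\ge\frac12$, Lemma A.1(ii) gives
$$\frac1{F(s)}=\frac{G(s)}{M_Y(s)}=\frac{G(s)}{\Gamma(s)}N_Z(s),\qquad F(-s)=\frac{G(s)}{M_Z(s)}=\frac{G(s)}{\Gamma(s)}N_Y(s).$$
Both $1/G(s)$ and $G(s)/\Gamma(s)=2^{1-s/2}/\Gamma(s/2)$ are entire of order one. The bound on $N^*_X$ therefore yields $h(s)\ge-C|s|^2$ and $h(-s)\le C|s|^2$ for $\operatorname{Re}s\ge\frac12$. The bound on $M_X$ yields the same inequalities with $h(s)$ and $h(-s)$ exchanged. By reflection, it suffices to treat the first case.

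Fix $s$ with $\operatorname{Re}s\ge\frac12$, and consider the disc whose center and radius both equal $D:=2|s|^2+1$. It lies in the right half-plane, so $h+CD^2$ is nonnegative and harmonic on it. The points $s$ and $\frac12$ lie inside, at distance at least $\frac14$ from its boundary. Two applications of Harnack's inequality give
$$h(s)+CD^2\le(8D)^2\{h(\tfrac12)+CD^2\}.$$
Thus $\operatorname{Re}g\le C(1+|s|^8)$ on $\mathbb C$, and $g$ is a polynomial.

By (A.1) and the interior gradient estimate for harmonic functions, $|g'(i\tau)|\le C(1+|\tau|)$. So $g(s)=\alpha s+\gamma s^2$ with real coefficients. Then $h(i\tau)=-\gamma\tau^2$, and (A.1) forces $\gamma=0$. Hence $M_Y(s)=M_Z(s)=e^{\alpha s}G(s)$, so $|Y|$ and $|Z|$ are half-normal. One of $Y,Z$ is symmetric by Lemma A.1(i). ∎

#### A.1.1 Proof of Lemma 2.1

Let $y_T:=\sum_{t=1}^T\beta^{T-t}\epsilon_t$ and $z_T:=\sum_{t=1}^{T-1}\beta^{t-1}\epsilon_t$. Theorem 2.2 of Blumensaat (2026) gives the convergence provided that $\sup_t\mathbb E\epsilon_t^2<\infty$, $\mathbb P(z=0)=0$ and $(y_T,z_T)\overset D\to(y,z)$. The first condition is immediate.

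For $j\ge1$, the coefficient of $\zeta_j$ in $z$ is $\psi(\beta)\beta^{j-1}\neq0$. By Lévy (1931), a convergent sum of independent variables has an atom only if the product of their largest atom masses is positive. So $z$ has no atoms.

Finally, delete the shocks dated at most $T/2$ from $y_T$, and the later shocks from $z_T$. This changes each by $o(1)$ in $L^1$ and makes them independent, which proves joint convergence. ∎

### A.2 Proofs of Section 2.2

Put $q:=\beta^2$ and $r:=\rho^2$. Since $1<(\log r)/(1-q)<\sqrt r$, we may fix $\kappa$ with
$$1<\kappa<\frac{\log r}{1-q}<\sqrt r. \tag{A.2}$$
For a large number $b$, let $\eta:=b^{-1/4}$ and $u_k:=br^k$. The sequence $\mathbf b=(b_k)_{k\ge0}$ ranges over the compact product space
$$\mathcal B:=\prod_{k\ge0}[(1-\eta)u_k,(1+\eta)u_k].$$
All statements below are for sufficiently large $b$. Constants are independent of $b$, $k$ and $\mathbf b$, and limits as $b\to\infty$ are uniform in $\mathbf b$. Define
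$$B(u):=\prod_{k\ge0}\frac{b_k-u}{b_k+u},\qquad B^\circ(u):=\prod_{k\ge0}\frac{u_k-u}{u_k+u},\qquad c_k:=2\prod_{j\ne k}\frac{b_j+b_k}{b_j-b_k}.$$
The residue of $B$ at $-b_k$ is $c_kb_k$. Geometric spacing of the $b_k$ gives $|c_k|\le C$, and the same bound holds for partial products. Finally, let $\gamma_k(v):=v^{b_k}e^{-v}/\Gamma(b_k+1)$ for $v>0$, and define, off the cut $(-\infty,0]$,
$$\Delta_k(u):=b_k\int_0^\infty\frac{\gamma_k(v)}{u+v}dv-\frac{b_k}{u+b_k},\qquad R(u):=B(u)+\sum_{k\ge0}c_k\Delta_k(u).$$

We use two standard facts about an integrable Lipschitz function $w$ on $\mathbb R$. Its Cauchy integral $\int w(v)(u+v)^{-1}dv$ extends continuously to each side of the real axis, with imaginary part $\mp\pi w(v)$ at $u=-v\pm i0$. Moreover,
$$\Big|\int\frac{w(v)}{u+v}dv\Big|\le\|w\|_1+2\operatorname{Lip}(w)+\pi\|w\|_\infty . \tag{A.3}$$
The bound follows by subtracting $w(-\operatorname{Re}u)$ on the interval $|v+\operatorname{Re}u|\le1$.

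**Lemma A.3.** *For $0<\delta<1$, one has $|\Delta_k(u)|\le C_\delta b_k^{-1/2}$ whenever $|u+b_k|\ge\delta b_k$.*

**Proof.** Let $\chi$ be the piecewise linear cutoff equal to $1$ for $|v-b_k|\le\delta b_k/4$ and to $0$ for $|v-b_k|\ge\delta b_k/2$. Write
$$\Delta_k(u)=\int\gamma_k(v)\Big\{\frac{b_k}{u+v}-\frac{b_k}{u+b_k}\Big\}dv .$$
On the support of $\chi$, the braces are at most $2|v-b_k|/(\delta^2b_k)$ in modulus. Since $\int(v-b_k)^2\gamma_k(v)dv=b_k+2$, the part $\chi\gamma_k$ contributes $O(b_k^{-1/2})$.

Let $w:=(1-\chi)\gamma_k$, extended by zero to $v\le0$. By Stirling's formula, all three norms in (A.3) are $O(e^{-cb_k})$. So this part is exponentially small. ∎

The poles of $B$ cancel against those of the $\Delta_k$. Thus $R$ is analytic off the cut and continuous up to each side of it, with
$$\operatorname{Im}R(-v+i0)=-\pi J(v),\qquad J(v):=\sum_{k\ge0}c_kb_k\gamma_k(v). \tag{A.4}$$

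**Lemma A.4.** *For each $\mathbf b\in\mathcal B$ there is a symmetric variable $Y$ with*
$$\phi_Y(t)=e^{-t^2/2}R(t^2/2).$$
*The ratio of two independent copies of $Y$ is standard Cauchy. For $p>0$, $\mathbb E|Y|^p<\infty$ if and only if $p<2b_0$. The law of $Y$ is weakly continuous in $\mathbf b$.*

**Proof.** Let $B_n$ and $c_{k,n}$ be the products $B$ and $c_k$ restricted to indices at most $n$. We have $b_k\ge k+\frac12$ and
$$(s+b_k)\Gamma(s+j+\tfrac12)=\Gamma(s+j+\tfrac32)+(b_k-j-\tfrac12)\Gamma(s+j+\tfrac12).$$
By induction, $G(2s)\prod_{k\le n}(1+s/b_k)=\mathbb EX_n^s$, where the law of $X_n$ is a mixture of chi-square laws. Take independent Pareto variables $V_k$ with $\mathbb P(V_k>v)=v^{-b_k}$ for $v\ge1$, so that $\mathbb EV_k^s=b_k/(b_k-s)$. Let $Y_n$ be $(X_nV_0\cdots V_n)^{1/2}$ with an independent random sign. Then
$$\mathbb E|Y_n|^{2s}=G(2s)B_n(-s),\qquad0\le\operatorname{Re}s<b_0 .$$

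Lévy's continuity theorem, applied to $\log|Y_n|$, gives a symmetric weak limit $Y$. By uniform integrability, $\mathbb E|Y|^{2s}=G(2s)B(-s)$ on the same range. This diverges as $s\uparrow b_0$, which proves the claim on moments. Since $|B(i\tau)|=1$, the logarithm of the absolute ratio of two copies has the same characteristic function as in the Gaussian case. Hence the ratio is Cauchy. Continuity in $\mathbf b$ follows from that of $B(i\tau)$.

It remains to compute $\phi_Y$. Partial fractions give
$$B_n(s)=(-1)^{n+1}+\sum_{k\le n}c_{k,n}\frac{b_k}{b_k+s}.$$
By uniqueness of Mellin transforms, the law of $Y_n$ is the corresponding signed combination of $N(0,1)$ and the scale mixtures $N(0,V_k)$. For $u=t^2/2>0$, the latter have characteristic functions
$$\mathbb Ee^{-uV_k}=b_ke^{-u}\int_0^\infty e^{-ux}(1+x)^{-b_k-1}dx=b_ke^{-u}\int_0^\infty\frac{\gamma_k(v)}{u+v}dv .$$
Therefore $e^u\phi_{Y_n}(t)=B_n(u)+\sum_{k\le n}c_{k,n}\Delta_k(u)$. Let $n\to\infty$, using Lemma A.3 for domination. ∎

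**Lemma A.5.** *There is a $\mathbf b\in\mathcal B$ such that $R(u_k)=0$ for every $k\ge0$.*

**Proof.** By Lemma A.3,
$$R(u_k)=\frac{b_k-u_k}{b_k+u_k}\prod_{j\ne k}\frac{b_j-u_k}{b_j+u_k}+O(\eta^2).$$
The product over $j\ne k$ has sign $(-1)^k$ and modulus at least $c$. Hence $(-1)^kR(u_k)$ is positive when $b_k=(1+\eta)u_k$ and negative when $b_k=(1-\eta)u_k$, whatever the other coordinates. It is continuous in $\mathbf b$ by Lemma A.4.

Fix $b_k=u_k$ for $k>n$. The Poincaré–Miranda theorem then gives a point at which $R(u_0)=\dots=R(u_n)=0$. Take a limit point in $\mathcal B$ as $n\to\infty$. ∎

Fix this $\mathbf b$ from now on. Fix also $0<\delta<\min(\kappa-1,1-q\kappa)$ so small that the discs $D_k:=\{|u-u_k|<\delta u_k\}$ have disjoint closures. Define
$$H:=\{\operatorname{Re}u\ge-\kappa b\},\qquad\Omega:=\{u\in H:|u+b|\ge\delta b\},$$
where both sides of the cut are included. Note that $qH\subset\Omega$.

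**Lemma A.6.** *The function $Q(u):=R(u)/R(qu)$ is analytic on $H$ off the cut and continuous up to each side of the cut. Uniformly on $\Omega$,*
$$R(u)=B^\circ(u)+O(\eta),\qquad Q(u)=\frac{b-u}{b+u}+O(\eta). \tag{A.5}$$

**Proof.** On $\Omega$, both $|u+b_k|$ and $|u+u_k|$ are at least $c(|u|+u_k)$. The $k$th factor of $B$ has squared modulus
$$1-\frac{4b_k\operatorname{Re}u}{|b_k+u|^2}\le1+Cq^k,$$
and the same bound holds for $B^\circ$. The $k$th factors of $B$ and $B^\circ$ differ by
$$\Big|\frac{2u(b_k-u_k)}{(b_k+u)(u_k+u)}\Big|\le C\eta\min\Big(\frac{|u|}{u_k},\frac{u_k}{|u|}\Big).$$
These minima have a bounded sum over $k$. So $B^\circ$ is bounded on $\Omega$, and $B=B^\circ+O(\eta)$ by telescoping. Lemma A.3 now gives the first estimate in (A.5).

Outside the discs $D_k$, the $k$th factor of $B^\circ$ has modulus at least $\delta/(2+\delta)$, and also at least $1-2\min(|u|/u_k,u_k/|u|)$. Hence $|B^\circ|\ge c$ there. It follows that $R$ has no zeros in $\Omega$ outside the discs and, by Rouché's theorem, exactly one in each disc. By Lemma A.5, these simple zeros are the $u_k$.

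The zeros of $R(qu)$ in $H$ are therefore $u_1,u_2,\dots$, and each cancels against a zero of $R(u)$. Since $B^\circ(u)/B^\circ(qu)=(b-u)/(b+u)$, the second estimate holds outside $D_1,D_2,\dots$. The maximum principle extends it into these discs. ∎

Positivity of the innovation density will come from the sign of the jump of $Q$ across the cut. On $(0,\kappa b]$, define
$$\omega(v):=-\frac1\pi\operatorname{Im}Q(-v+i0),\qquad\mu(dv):=\omega(v)\frac{dv}v .$$

**Lemma A.7.** *$\mu$ is a finite positive measure. As $b\to\infty$, its image under $v\mapsto v/b$ converges weakly to a point mass of size $2$ at $1$.*

**Proof.** Write $A(v):=\operatorname{Re}R(-v+i0)$. By (A.4),
$$\omega(v)=\frac{J(v)A(qv)-A(v)J(qv)}{|R(-qv+i0)|^2}. \tag{A.6}$$
We estimate each term uniformly in $0<v\le\kappa b$.

The derivative of $\log\Gamma(x+1)$ is at least $\log x$, and $\log x$ is concave. Hence $\Gamma(b_k+1)/\Gamma(b_0+1)\ge(b_0b_k)^{(b_k-b_0)/2}$. Using (A.2), we obtain, for $k\ge1$,
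$$\frac{\gamma_k(v)}{\gamma_0(v)}\le\Big(\frac v{\sqrt{b_0b_k}}\Big)^{b_k-b_0}\le e^{-cb_k},\qquad\frac{\gamma_0(qv)}{\gamma_0(v)}=e^{(1-q)v-b_0\log r}\le e^{-cb}.$$
Since $c_0\ge2$, it follows that $J(v)=\{1+o(1)\}c_0b_0\gamma_0(v)$ and $J(qv)=O(e^{-cb})J(v)$.

Next, $B(u)-c_0b_0/(u+b_0)$ is analytic on $H$ and bounded on $\Omega$. It is thus bounded on $H$ by the maximum principle. The sum $\sum_{k\ge1}c_k\Delta_k$ is bounded on $H$ by Lemma A.3, and the Cauchy integral of $\gamma_0$ is bounded by (A.3). Hence $A(v)=O(b)$.

Finally, $R(-qv+i0)=B^\circ(-qv)+O(\eta)$, where $1\le B^\circ(-qv)\le C$. Substituting into (A.6),
$$\frac{\omega(v)}v=\{1+o(1)\}\,\frac{c_0}{B^\circ(-qv)}\,\frac{v^{b_0-1}e^{-v}}{\Gamma(b_0)}>0 .$$
The last factor is a probability density that concentrates at $v/b=1$. The term $B^\circ(-qv)$ is a fixed continuous function of $v/b$, and
$$c_0\to2\prod_{k\ge1}\frac{r^k+1}{r^k-1}=2B^\circ(-qb).$$
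This proves the weak convergence. ∎

**Lemma A.8.** *Fix $\kappa_1\in(1,\kappa)$. Then*
$$Q(u)=\int\frac v{u+v}\,\mu(dv)+K(u),$$
*where $K$ is analytic on the whole half-plane $\operatorname{Re}u\ge-\kappa_1b$, and $K=-1+o(1)$ uniformly there.*

**Proof.** Fix $\kappa_2\in(\kappa_1,\kappa)$. Apply Cauchy's formula to $Q$ on the disc $|u|<\kappa b$, slit along $[-\kappa b,0]$. The two sides of the slit contribute $\int\omega(v)(u+v)^{-1}dv$. So, inside the disc,
$$K(u)=\frac1{2\pi i}\oint_{|w|=\kappa b}\frac{Q(w)}{w-u}\,dw ,$$
which is analytic across the slit. The circle lies in $\Omega$. By (A.5), replacing $Q(w)$ by $(b-w)/(b+w)$ changes the integral by $O(\eta)$ when $|u|\le\kappa_2b$. That function is analytic outside the circle, so the resulting integral is its value at infinity, $-1$.

If instead $|u|\ge\kappa_2b$ and $\operatorname{Re}u\ge-\kappa_1b$, then $u$ is at distance at least $cb$ from the cut. As functions of $v/b$, the integrands $v/(u+v)$ are then uniformly bounded and uniformly Lipschitz. By Lemma A.7, their integrals equal $2b/(b+u)+o(1)$, uniformly in $u$. Subtracting this from (A.5) gives $K=-1+o(1)$. ∎

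#### A.2.1 Proof of Theorem 2.1

Let $\sigma^2:=1-q$, let $g$ be the $N(0,\sigma^2)$ density, and define
$$\phi(t):=e^{-\sigma^2t^2/2}Q(t^2/2).$$
By Lemma A.4, $\phi(0)=1$ and $\phi_Y(t)=\phi(t)\phi_Y(\beta t)$. By (A.5), $|\phi(t)|\le Ce^{-\sigma^2t^2/2}$. So the inverse Fourier transform $f$ of $\phi$ is even, bounded and real-analytic. We show that it is positive and integrable.

The function $v/(v+t^2/2)$ is the characteristic function of a Laplace variable $\xi_v$, with density proportional to $e^{-\sqrt{2v}|x|}$ and variance $1/v$. Let $g_v$ be the convolution of this density with $g$. By Lemma A.8,
$$f=\int g_v\,\mu(dv)+f_K,\qquad f_K(x):=\frac1{2\pi}\int e^{itx-\sigma^2t^2/2}K(t^2/2)\,dt .$$
Put $\Lambda:=\sqrt{2\kappa_1b}$ and $x_*:=\sigma^2\Lambda$. We compare both terms with
$$\bar g(x):=\begin{cases}g(x),&|x|\le x_*,\\ g(x_*)e^{-\Lambda(|x|-x_*)},&|x|>x_*.\end{cases}$$

*Upper bound for $f_K$.* Let $x\ge0$. If $0\le\operatorname{Im}t\le\Lambda$, then $\operatorname{Re}(t^2/2)\ge-\kappa_1b$. We may therefore move the contour to $\operatorname{Im}t=\lambda:=\min(x/\sigma^2,\Lambda)$. This gives
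$$|f_K(x)|\le\{1+o(1)\}\frac{e^{-\lambda x+\sigma^2\lambda^2/2}}{\sqrt{2\pi\sigma^2}}=\{1+o(1)\}\,\bar g(x).$$

*Lower bound for $g_v$.* Let $b/2\le v\le\kappa_1b$. By symmetry of $\xi_v$,
$$g_v(x)=g(x)\,\mathbb E\big[e^{-\xi_v^2/(2\sigma^2)}\cosh(x\xi_v/\sigma^2)\big]\ge\Big(1-\frac1{\sigma^2b}\Big)g(x).$$
The logarithm of the Laplace density is Lipschitz with constant $\sqrt{2v}\le\Lambda$. Hence $g_v(x)\ge g_v(x_*)e^{-\Lambda(x-x_*)}$ for $x\ge x_*$. Together, these bounds give $g_v\ge\{1-o(1)\}\bar g$ on $\mathbb R$.

By Lemma A.7, $\mu([b/2,\kappa_1b])\to2$. As $\mu$ is positive, we conclude that for large $b$,
$$f\ge\{2-o(1)\}\bar g-\{1+o(1)\}\bar g>0\quad\text{on }\mathbb R.$$
Also $f$ is integrable, since $\mu$ is finite and $\bar g$ is integrable. Its integral is $\phi(0)=1$.

For iid innovations with density $f$, iterating $\phi_Y(t)=\phi(t)\phi_Y(\beta t)$ shows that $y$ and $z$ have the law of $Y$. Lemma A.4 gives both claims with $a=2b_0$, which exceeds $m$ for large $b$. Lastly, (A.5) gives $\phi(t)\to e^{-\sigma^2t^2/2}$ as $b\to\infty$. So $f\to g$ pointwise by dominated convergence, and in $L^1$ by Scheffé's lemma. ∎

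### A.3 Proofs of Section 2.3

In this subsection $\psi=1$ and the limit is Cauchy. Thus $y\overset D=z$, and $y$ is symmetric by Lemma A.1. For $t>0$, define
$$W(t):=\int_{t/e}^t|\phi_\zeta(u)|^2\frac{du}u=\mathbb E\int_{1/e}^1\cos\{tu(\zeta_1-\zeta_2)\}\frac{du}u .$$
This function is continuous and strictly less than one. By the Riemann–Lebesgue lemma, $W(t)\to\mathbb P(\zeta_1=\zeta_2)<1$ as $t\to\infty$. The next lemma shows that a Cauchy limit turns average decay of $\phi_\zeta$ into pointwise decay of $\phi_y$.

**Lemma A.9.** *There are absolute constants $C_0\ge1$ and $c_0>0$ such that $\phi_y$ extends analytically from $(0,\infty)$ to the sector $|\arg t|\le\frac13$, is bounded there by $C_0$, and satisfies*
$$|\phi_y(t)|\le C_0\prod_{j\ge0}W(|\beta|^jt)^{c_0},\qquad t>0. \tag{A.7}$$

**Proof.** By Lemma A.1(i), $|M_y(i\tau)|^2=1/\cosh(\pi\tau/2)$. By Fourier inversion, $\log|y|$ has a density $\ell$ that is analytic on $|\operatorname{Im}v|<\pi/4$. It is bounded by an absolute constant on $|\operatorname{Im}v|\le\frac23$. The same then holds for its distribution function $F$. For real $v$,
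$$\phi_y(e^v)=F(-v)+\int_0^1(\cos x-1)\,\ell(\log x-v)\frac{dx}x+\frac12\sum_\pm\int_1^\infty e^{\pm ix}\ell(\log x-v)\frac{dx}x .$$
By Jordan's lemma, the last two integrals may be taken along the rays $1+e^{\pm i/3}[0,\infty)$, on which $e^{\pm ix}$ decays exponentially. Every term is then analytic, and bounded by an absolute constant, for $|\operatorname{Im}v|\le\frac13$.

Hence $U(v):=\log|\phi_y(e^v)/C_0|$ is subharmonic and nonpositive on this strip. In the upper and lower halves of the strip, it is at most the Poisson integral of its values on the real axis. Let $v_0:=\log t$. At points of the circle $|v-v_0|=\frac14$ with $|\operatorname{Im}v|\ge\frac18$, the Poisson kernel exceeds an absolute constant on $[v_0-1,v_0]$. The sub-mean inequality on that circle therefore gives
$$U(v_0)\le2c_0\int_{v_0-1}^{v_0}U(v)\,dv\le c_0\sum_{j\ge0}\int_{v_0-1}^{v_0}\log|\phi_\zeta(|\beta|^je^v)|^2dv$$
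for an absolute $c_0>0$. Jensen's inequality bounds the $j$th integral by $\log W(|\beta|^jt)$. ∎

#### A.3.1 Proof of Theorem 2.2

In each case we verify the conditions of Lemma A.2. It follows that $y$, and hence $\zeta$, is centered Gaussian.

*Case (a).* A bounded density is square integrable, so $W(t)\le C/t$ by Plancherel's theorem. For large $t$, at least $c\log t$ indices $j$ satisfy $|\beta|^jt\ge\sqrt t$. Thus (A.7) gives
$$|\phi_y(t)|\le Ce^{-c(\log t)^2},\qquad t\ge1. \tag{A.8}$$
Substituting $t=e^v$ shows that $N_y^*(\sigma)\le e^{C\sigma^2}$ for $\sigma\ge\frac12$.

*Case (b).* Minkowski's inequality gives $M_y(\sigma)\le e^{C\sigma^2}$ for $\sigma\ge\frac12$. It remains to show that $\phi_y$ decays faster than every power. Suppose instead that $|\phi_y(t_n)|\ge t_n^{-k}$ for some $k$ and some $t_n\to\infty$. Then also $|\phi_y(\beta t_n)|\ge t_n^{-k}$.

The function $\phi_\zeta(t)=\phi_y(t)/\phi_y(|\beta|t)$ is a bounded quotient of real-analytic functions, so it is real and analytic on $(0,\infty)$. For $\xi\in[-1,1]$, consider $\phi_y(t)-\xi\phi_y(|\beta|t)$ on the disc $|t-t_n|\le t_n/4$. It is bounded by $2C_0$, and has modulus at least $t_n^{-k}|\phi_\zeta(t_n)-\xi|$ at the center. By Jensen's formula, the equation $\phi_\zeta(t)=\xi$ has at most
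$$\log_2\frac{2C_0t_n^k}{|\phi_\zeta(t_n)-\xi|}$$
solutions in $I_n:=[t_n,9t_n/8]$. Integrating this count over $\xi$ gives $\int_{I_n}|\phi_\zeta'|=O(\log t_n)$. For $x\ne0$, integration by parts now yields
$$\mathbb P(\zeta=x)=\lim_n\frac1{|I_n|}\int_{I_n}e^{-itx}\phi_\zeta(t)\,dt=0 .$$
So $\zeta$ has no atoms, and $W(t)\to0$. Then (A.7) makes $\phi_y$ decay faster than every power, a contradiction.

*Case (c).* We have $\phi_y(t)=\phi_y(\beta^nt)\prod_{j<n}\phi_\zeta(\beta^jt)$, which is nonzero for large $n$. So $\phi_y$ is real and zero-free, hence positive. By Lemma A.1(ii), $y$ has all moments. By Jensen's inequality, for $\sigma\ge\frac12$,
$$N_y^*(\sigma)=\Gamma(\sigma)/M_y(\sigma)\le\Gamma(\sigma)M_y(\tfrac12)^{-2\sigma}\le e^{C\sigma^2}.\qquad∎$$

#### A.3.2 Proof of Theorem 2.3

Suppose the limit is Cauchy along a sequence of roots with $|\rho|\downarrow1$. Since $y$ is symmetric, $\phi_\zeta$ is real near zero, and so $\mathbb E\zeta=0$. Normalize $\operatorname{var}\zeta=1$. Put $q:=\beta^2$ and $n:=\operatorname{var}y=1/(1-q)\to\infty$, and let $\Phi_n$ be the characteristic function of $Y_n:=y/\sqrt n$. By Lindeberg's theorem, $\Phi_n(t)\to e^{-t^2/2}$.

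As $t\to0$, $1-W(t)$ is of exact order $t^2$. With the properties of $W$ noted above, this gives $\log W(t)\le-ct^2/(1+t^2)$ for all $t>0$. Moreover,
$$\sum_{j\ge0}\frac{q^jt^2}{1+q^jt^2}\ge\int_0^\infty\frac{q^xt^2}{1+q^xt^2}dx=\frac{\log(1+t^2)}{\log(1/q)} .$$
Since $1/\log(1/q)\sim n$, Lemma A.9 gives, for large $n$,
$$|\Phi_n(t)|\le C_0(1+t^2/n)^{-cn}. \tag{A.9}$$
The right side decreases in $n$.

*All moments are finite.* Suppose $a:=\sup\{p:\mathbb E|\zeta|^p<\infty\}$ is finite. By (A.9), for large $n$ the function $N_{Y_n}$ is analytic on $0<\operatorname{Re}s<a+1$. By dominated convergence,
$$N_{Y_n}(a)\to\int_0^\infty e^{-t^2/2}t^{a-1}dt>0 .$$
For large $n$, the identity $M_{Y_n}=\Gamma/N_{Y_n}$ of Lemma A.1(ii) thus continues $M_{Y_n}$ analytically to a neighborhood of $a$. But the Laplace transform of a positive measure is singular at its abscissa of convergence (Widder, 1941, Chapter II, Theorem 5b). This is a contradiction.

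*All higher cumulants vanish.* The Gaussian law is determined by its moments. So if $\zeta$ is not Gaussian, it has a first nonzero cumulant of order $k\ge3$, and $k$ is even because $\phi_\zeta$ is real near zero. On some interval $|t|\le\delta$, the function $d(t):=\log\phi_\zeta(t)+t^2/2$ then has constant sign and satisfies $|d(t)|\ge c|t|^k$. For $0\le t\le\delta\sqrt n$,
$$\Phi_n(t)=\exp\Big\{-\frac{t^2}2+\sum_{j\ge0}d(\beta^jt/\sqrt n)\Big\}.$$
Hence $\Phi_n(t)-e^{-t^2/2}$ has constant sign on $[0,\delta\sqrt n]$, and modulus at least $cn^{-k/2}$ on $[1,2]$. However, Lemma A.1(ii) at $s=2$ states that
$$\int_0^\infty\{\Phi_n(t)-e^{-t^2/2}\}\,t\,dt=0 .$$
The range $t\le\delta\sqrt n$ contributes at least $cn^{-k/2}$ in modulus. By (A.9), the rest is $O(e^{-cn})$. This is impossible for large $n$. ∎

### A.4 ARMA Proofs

#### A.4.1 Proof of Theorem 3.1

Suppose the limit is Cauchy. Write $y\overset D=\sum_{j\ge0}a_j\zeta_{-j}$, where $\sum_ja_jw^j=\psi(w)/(1-\beta w)$. As this rational function is not a polynomial, the $a_j$ are not eventually zero. They eventually satisfy a linear recurrence of some order $d\ge1$ with an invertible companion matrix. Hence there is a $\lambda\in(0,1)$ such that, for all large $k$, one of $a_{kd},\dots,a_{kd+d-1}$ has modulus at least $\lambda^k$. Likewise, the coefficients of $z$ include $\psi(\beta)\beta^k$ for all $k\ge0$.

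For large $t$, each of $y$ and $z$ thus has at least $c\log t$ coefficients of modulus at least $t^{-1/2}$. Each such coefficient contributes a factor of modulus at most $Ct^{-\delta/2}$ to the characteristic function. So both $\phi_y$ and $\phi_z$ satisfy (A.8).

Both variables have all moments, and Lemma A.2 shows that one of them is centered Gaussian. By Cramér (1936), independent summands of a Gaussian variable are Gaussian, so $\zeta$ is Gaussian. It is centered because $\mathbb Ey=\mathbb Ez=\psi(1)\mathbb E\zeta/(1-\beta)$ and $\psi(1)\ne0$. ∎

#### A.4.2 Proof of Theorem 3.2

Centered Gaussian shocks give the Cauchy law for every filter. Conversely, let $\mathcal L$ be the common law of $y/z$. Take $\psi(L)=(1-\alpha L^N)^{-1}$ with $-1<\alpha<0$ and $N\in\mathbb N$. Then
$$y\overset D=\sum_{k\ge0}\alpha^k\sum_{j\ge0}\beta^j\zeta_{-kN-j},\qquad z\overset D=\sum_{k\ge0}\alpha^k\sum_{j\ge0}\beta^j\zeta_{1-kN+j}.$$
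Truncating the inner sums to $j<N$ changes each series by $O(|\beta|^N)$ in $L^1$ and makes its terms independent. As $N\to\infty$, both laws thus converge to that of
$$S_\alpha:=\sum_{k\ge0}\alpha^kU_k,$$
where the $U_k$ are iid copies of $U:=\sum_{j\ge0}\beta^j\zeta_j$. By Lemma 2.1, $S_\alpha$ has no atoms. So $\mathcal L$ is the law of the ratio of two independent copies of $S_\alpha$. In other words, $\mathcal L$ is the limit law for iid innovations distributed as $U$, at every root $1/\alpha<-1$.

As $\alpha\downarrow-1$, the mean of $S_\alpha$ stays bounded, and Lindeberg's theorem gives $\sqrt{1-\alpha^2}\,S_\alpha\overset D\to N(0,\operatorname{var}U)$. Hence $\mathcal L$ is the Cauchy law. By Theorem 2.3, $U$ is centered Gaussian. Since $\phi_\zeta(t)=\phi_U(t)/\phi_U(\beta t)$, so is $\zeta$. ∎
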